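\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}

\title{Achieving the Minimum Width of Leaky-ReLU Networks by Shears}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep network has the universal approximation property (UAP) only if its layers are wide enough. \citet{Cai} proved that for leaky-ReLU networks and the $L^p$ norm on a compact domain, the threshold is $w_{\min}=\max(d_x,d_y,2)$, where $d_x$ and $d_y$ are the dimensions of the input and the output. The original proof passes through neural ODEs, and later proofs assemble encoders and decoders from approximate building blocks. We give a short, self-contained proof. A leaky-ReLU network can add a piecewise linear function of one coordinate to another coordinate, exactly and with no spare neuron. Three rounds of such shears produce one explicit formula, which is dense in $L^p$ by one-variable interpolation and dominated convergence. The argument works for every fixed slope of the activation and uses no earlier theorem about neural networks.
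\end{abstract}

\section{Introduction}

Shallow networks approximate every continuous function on a compact set if their width is unrestricted \citep{Cybenko,Leshno}. If instead the depth is unrestricted, one asks for the least width $w_{\min}$ that retains the universal approximation property (UAP). After the bounds of \citet{Lu}, \citet{Hanin} and \citet{Kidger}, \citet{Park} determined this width for ReLU networks in $L^p(\R^{d_x},\R^{d_y})$. For a compact domain $\K\subset\R^{d_x}$, \citet{Cai} showed that no activation function allows a width below $w^*_{\min}=\max(d_x,d_y)$. The main theorem of that paper is that leaky-ReLU networks have minimum width $\max(d_x,d_y,2)$ in $L^p(\K,\R^{d_y})$.

The difficulty lies in the upper bound, since the input or the output may occupy every neuron of a layer. In this paper, we obtain that bound from the formula
\begin{equation}\label{eq:F}
F(x)=\big(s,h_2(s),\dots,h_{d_y}(s)\big),
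\qquad
s=g\Big(x_1+\sum_{j=2}^{d_x}q_j(x_j)\Big),
\end{equation}
where $q_j,g,h_j$ are piecewise linear functions of one variable. Every such $F$ is equal to a leaky-ReLU network of width $\max(d_x,d_y,2)$, and these maps are dense in $L^p$. Both facts are proved in full in Appendix~\ref{app:lemmas}, which takes about a page. Table~\ref{tab:main} lists the ingredients of the earlier proofs for comparison.

\begin{table}[ht]
\caption{Proofs of $w_{\min}\le\max(d_x,d_y,2)$ for leaky-ReLU networks in $L^p(\K,\R^{d_y})$.}
\label{tab:main}
\begin{center}
\small
\begin{tabular}{lp{0.68\textwidth}}
\textbf{Reference} & \textbf{Ingredients}\\
\hline
\citet{Cai} & $L^p$-UAP of neural ODEs; a splitting method for their flows; approximation of monotone functions at width one\\
\citet{Kim}$^\dagger$ & Cutting the cube by successive half-spaces and collapsing the pieces by projections; the decoder of \citet{Park}; approximation of ReLU at width one\\
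\citet{Rochau} & Leaky-ReLU approximations of the parts of the coding scheme of \citet{Park}\\
\citet{Shin}$^\dagger$ & Approximation of the step function at width one; a grid encoder; an approximate space-filling curve built by induction on the dimension\\
\hline
This paper & One exact identity for shears; interpolation in one variable\\
\hline
\multicolumn{2}{l}{$\dagger$ These proofs also cover activation functions that ours does not.}
\end{tabular}
\end{center}
\end{table}

\subsection{Contributions}

\begin{itemize}
\item[1)] A reduction of the upper bound to formula (\ref{eq:F}), which the network computes exactly on all of $\R^{d_x}$. No approximation error has to be followed through the layers.
\item[2)] A direct proof that (\ref{eq:F}) is dense. It needs no flow, polytope cutting, digit extraction or space-filling curve.
\item[3)] A lower bound for every compact set of positive measure, in which the obstructions $w<d_x$ and $w=1$ come from the same inequality.
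\end{itemize}
The theorems are those of \citet{Cai}. The contribution is the proof.

\subsection{Related work}

\textbf{Lower bounds.}
A narrow first layer forgets a direction of the input \citep{Lu,Cai}, a narrow last layer confines the output to a hyperplane \citep{Park,Cai}, and a width-one network with monotone activations is monotone \citep{Cai,Kim}. We use these same obstructions.

\textbf{Upper bounds.}
\citet{Cai} combines the theorem of \citet{Li} on flow maps with the theorem of \citet{Duan} on their discretization. The other proofs in Table~\ref{tab:main} follow the plan of \citet{Park}: encode a small cell by a scalar, look up the code of its target, and decode. Formula (\ref{eq:F}) keeps this plan and reduces each stage to one round of shears. The closest construction is that of \citet{Shin}, whose filling curve is also a graph over its first coordinate. Our curve need only pass through finitely many prescribed points, so interpolation supplies it. Numbering grid cells with a piecewise linear substitute for the floor function is standard; see \citet{Shen}.

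\textbf{Shears and coupling layers.}
Shears are additive coupling layers in the sense of \citet{Dinh}, and \citet{Teshima} studied the $L^p$ universality of coupling layers. \citet{Duan} noted that the inverse and the powers of leaky-ReLU are width-one networks. \citet{Hwang} proved that width-$d$ leaky-ReLU networks approximate coupling layers on compact subsets of $\R^d$. Our Lemma~\ref{lem:shear} is an exact, global, fixed-slope version of a special case of that result. Its mechanism, to activate a coordinate, use it and then undo the activation, belongs to this line of work and is the ``uncomputation'' of \citet{Bennett}. Separating points in one coordinate and letting that coordinate steer the others is a familiar device in the control of neural ODEs \citep{Li,Ruiz}.

\subsection{Organization}

Section~\ref{sec:main} fixes the notation and states the results. Section~\ref{sec:shear} explains why (\ref{eq:F}) is a narrow network. Section~\ref{sec:width} explains the lower bound and the density of (\ref{eq:F}), and Section~\ref{sec:conclusion} concludes. The complete proofs are in the Appendix.

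\section{Main results}
\label{sec:main}

A network of width $w$ and depth $L\ge1$ is a map
\[
f=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1:\R^{d_x}\to\R^{d_y},
\]
where the $A_i$ are affine, each hidden layer has $w$ neurons, and $\sigma$ acts coordinatewise. Unless we say otherwise, $\sigma(t)=\max(t,\alpha t)$ is the leaky-ReLU with one fixed $\alpha\in(0,1)$. When several activation functions are allowed, each neuron may use any of them; ABS denotes $t\mapsto|t|$. Throughout, $1\le p<\infty$. The terms $L^p$-UAP and $C$-UAP mean that every element of $L^p(\K,\R^{d_y})$, respectively $C(\K,\R^{d_y})$, is a limit of networks in the norm of that space. A function $\R\to\R$ is \emph{piecewise linear} (PL) if it is continuous and has finitely many affine pieces.

\begin{lemma}\label{lem:lower}
Let $\K\subset\R^{d_x}$ be compact with positive measure. Whatever the activation functions, networks of width $w<\max(d_x,d_y)$ have neither the $L^p$-UAP nor the $C$-UAP. If the activation functions are monotone, the same holds for $w=1$.
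\end{lemma}

\begin{theorem}[Theorem 2 of \citealp{Cai}]\label{th:main}
For every compact $\K\subset\R^{d_x}$, leaky-ReLU networks of width $\max(d_x,d_y,2)$ are dense in $L^p(\K,\R^{d_y})$. If $\K$ has positive measure, no smaller width suffices, so $w_{\min}=\max(d_x,d_y,2)$.
\end{theorem}

Positive measure is implicit in the original statement, since $L^p$ of a null set is the zero space. Theorem~\ref{th:main} reaches $w^*_{\min}$ unless $d_x=d_y=1$. For completeness, we also prove the companion result that covers this case.

\begin{theorem}[Theorem 3 of \citealp{Cai}]\label{th:abs}
If $\K\subset\R^{d_x}$ is compact with positive measure, leaky-ReLU+ABS networks have minimum width $\max(d_x,d_y)$ for the $L^p$-UAP.
\end{theorem}

\section{Connection to shears ($w=d\ge2$)}
\label{sec:shear}

We regard a layer as a list of $d$ registers $z_1,\dots,z_d$. An instruction $z_j\leftarrow\cdots$ denotes the map of $\R^d$ that changes $z_j$ as indicated and keeps the other registers.

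\begin{lemma}\label{lem:shear}
If $i\ne j$ and $g$ is PL, the shear $z_j\leftarrow z_j+g(z_i)$ is equal on $\R^d$ to a leaky-ReLU network of width $d$.
\end{lemma}

The reason is that leaky-ReLU can undo itself. The network bends $z_i$ at one point, adds a multiple of the result to $z_j$, and straightens $z_i$ again. It does so once for each breakpoint of $g$.

\begin{corollary}\label{cor:formula}
If $q_j,g,h_j$ are PL, the map $F$ in (\ref{eq:F}) is equal on $\R^{d_x}$ to a leaky-ReLU network of width $d=\max(d_x,d_y,2)$.
\end{corollary}

Each entry of the maximum pays for one round of shears. Accumulating the inner sum on top of $x_1$ takes $d_x$ registers, applying $g$ takes two, and writing the $h_j(s)$ next to $s$ takes $d_y$.

\section{Achieving the minimal width}
\label{sec:width}

\subsection{The lower bound}

If $w<d_x$, the network is constant in some direction. If $w=1$ and the activations are monotone, its components are monotone in every direction. In both cases, there is a direction in which the network cannot follow a bump that rises and then falls. If $w<d_y$, its range lies in a hyperplane, so it cannot follow the curve $(t,t^2,\dots,t^{d_y})$. These two targets give Lemma~\ref{lem:lower}.

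\subsection{The upper bound for $L^p$-UAP}

After Corollary~\ref{cor:formula}, what remains is a statement that does not mention networks.

\begin{lemma}\label{lem:dense}
For every compact $\K\subset\R^{d_x}$, the maps (\ref{eq:F}) with PL functions $q_j,g,h_j$ are dense in $L^p(\K,\R^{d_y})$.
\end{lemma}

It suffices to treat a target that is constant on the cells of a grid. Two observations explain why no extra register is needed. On the input side, $x_1$ need not be rounded before the sum is formed, because adding an integer commutes with the floor function. The inner sum in (\ref{eq:F}) therefore identifies the cell. On the output side, a small perturbation gives the finitely many target values distinct first coordinates. The first output $s$ then serves as a label that determines all the other outputs.

\subsection{Role of the activation function}

For the upper bound in Theorem~\ref{th:main}, the activation enters only through Lemma~\ref{lem:shear}, which needs two registers. With a single register, ABS provides the missing nonmonotonicity. For this case of Theorem~\ref{th:abs}, we keep the idea of \citet{Cai}, a sawtooth composed with an increasing function, and build the increasing function as in \citet{Duan}.

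\section{Conclusion}
\label{sec:conclusion}

Leaky-ReLU networks of width $\max(d_x,d_y,2)$ contain the family (\ref{eq:F}), and this family is already dense in $L^p$. The proof is short because the activation has an exact inverse of the same form. For the same reason, it does not replace the arguments of \citet{Kim} and \citet{Shin} for ReLU or smooth activations. The separate results of \citet{Cai} on achieving the $C$-UAP with other activation functions are not treated here.

\newpage
\appendix

\section{Proof of the lemmas}
\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:shear}}

\begin{proof}
Width-$d$ networks $\R^d\to\R^d$ can be composed with each other and with affine maps, because adjacent affine maps merge. Since $\sigma^{-1}(t)=-\sigma(-t)/\alpha$, one layer can apply our choice of $\sigma$ or $\sigma^{-1}$ to each register. Two layers can therefore apply our choice of $\tau=\sigma\circ\sigma$, $\tau^{-1}$ or the identity to each register. Thus all affine maps of $\R^d$ are width-$d$ networks, and so is the sequence
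\[
z_i\leftarrow\tau(z_i-b),\qquad
z_j\leftarrow z_j+cz_i,\qquad
z_i\leftarrow\tau^{-1}(z_i)+b.
\]
This sequence adds $c\,\tau(z_i-b)$ to $z_j$ and restores $z_i$.

The slope of $\tau$ jumps by $1-\alpha^2\neq0$ at the origin. Matching the jumps of the slope of $g$ at its breakpoints $b_k$ gives $g(t)=a_0+a_1t+\sum_k c_k\,\tau(t-b_k)$. Add these terms to $z_j$ one at a time.
\end{proof}

\subsection{Proof of Corollary \ref{cor:formula}}

\begin{proof}
Start from $z=(x,0,\dots,0)\in\R^d$ and execute
\begin{align*}
&1)\quad z_1\leftarrow z_1+q_j(z_j)\ \text{ for } 2\le j\le d_x;\\
&2)\quad z\leftarrow(z_1,0,\dots,0),\ \text{ then }\ z_2\leftarrow z_2+g(z_1);\\
&3)\quad z\leftarrow(z_2,0,\dots,0),\ \text{ then }\ z_j\leftarrow z_j+h_j(z_1)\ \text{ for } 2\le j\le d_y.
\end{align*}
After 2) we have $z_2=s$, and after 3) the first $d_y$ registers hold $F(x)$. Each instruction is linear or is a shear from Lemma~\ref{lem:shear}. The initial padding and the final projection merge into the first and last affine maps.
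\end{proof}

\subsection{Proof of Lemma \ref{lem:dense}}

\begin{proof}
Step functions on cubical grids are dense in $L^p$, and the family (\ref{eq:F}) is invariant under translations and dilations of $x$. So we may assume that $\K\subset[0,N)^{d_x}$ for an integer $N$, and that the target is constant on each unit cell. Put $M=N^{d_x}$ and number the cells by
\begin{equation}\label{eq:index}
k(x)=\sum_{j=1}^{d_x}N^{j-1}\lfloor x_j\rfloor
=\Big\lfloor x_1+\sum_{j=2}^{d_x}N^{j-1}\lfloor x_j\rfloor\Big\rfloor\in\{0,\dots,M-1\}.
\end{equation}
Let $y_k=(y_{k,1},\dots,y_{k,d_y})$ be the target value on cell $k$. After an arbitrarily small perturbation, the numbers $y_{k,1}$ are distinct. Interpolation then gives bounded PL functions $m,h_2,\dots,h_{d_y}$ with
\[
m(k)=y_{k,1},\qquad h_j(y_{k,1})=y_{k,j}\qquad(0\le k<M).
\]

Let $r_n$ be a PL function equal to $k$ on $[k,k+1-\frac1n]$ for $k=0,\dots,M-1$. Let $F_n$ be the map (\ref{eq:F}) with these $h_j$ and with
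\[
q_j=N^{j-1}r_n,\qquad g=m\circ r_n.
\]
For each $t\in[0,M)$, we have $r_n(t)=\lfloor t\rfloor$ once $n$ is large. Fix $x\in\K$, and apply this to $x_2,\dots,x_{d_x}$ and to the number inside the outer floor in (\ref{eq:index}). For large $n$ we get $s=m(k(x))=y_{k(x),1}$, and hence $F_n(x)=y_{k(x)}$. The $F_n$ are uniformly bounded, because $m$ and the $h_j$ are bounded and do not depend on $n$. By dominated convergence, $F_n$ tends to the target in $L^p(\K,\R^{d_y})$.
\end{proof}

\section{Proof of the main results}

\subsection{Proof of Lemma \ref{lem:lower}}

\begin{proof}
In each case we give a continuous target $f^*$ for which the error $e(x)=\|f(x)-f^*(x)\|$ is bounded away from zero in both the $L^1$ and the uniform norm, independently of the network $f$. H\"older's inequality then covers $L^p$. Here $\|\cdot\|$ is the Euclidean norm, and $|E|$ is the measure of a set $E$.

1) \emph{Either $w<d_x$, or $w=1$ with monotone activations.}
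Each network has a direction along which its first component $f_1$ is monotone on every line. If $w<d_x$, take a kernel vector of the first weight matrix. Otherwise any direction will do.

Choose an open ball $B=B(a,r)$ with $|B(a,4r)\setminus\K|\le|B|/2$. This is immediate if $\K$ has an interior point, and follows from Lebesgue's density theorem in general. Choose $f^*$ with $f_1^*=1$ on $B$ and $f_1^*=0$ outside $B(a,2r)$.

Given $f$, let $v$ be a vector of length $3r$ in its monotone direction. The balls $B-v$, $B$, $B+v$ are disjoint and lie in $B(a,4r)$. Hence $E=\{x\in B: x-v,\,x,\,x+v\in\K\}$ has measure at least $|B|/2$. Since $f^*_1$ vanishes on $B\pm v$, every $x\in E$ satisfies
\[
1-e(x)\le f_1(x)\le\max\big(f_1(x-v),f_1(x+v)\big)\le e(x-v)+e(x+v).
\]
Thus $\sup_\K e\ge1/3$, and integration over $E$ gives $\int_\K e\ge|B|/2$.

2) \emph{$w<d_y$.}
Take $f^*(x)=(x_1,x_1^2,\dots,x_1^{d_y})$. The range of $f$ lies in a hyperplane $u\cdot y=c$, which we normalize by $\|u\|^2+c^2=1$. Then $e\ge|u\cdot f^*-c|$ on $\K$. For every $(u,c)$ on the unit sphere, $u\cdot f^*-c$ is a nonzero polynomial in $x_1$, so it vanishes only on a null set. Therefore $\int_\K|u\cdot f^*-c|$ is a positive continuous function on that sphere, and it has a minimum $\eta>0$. Thus $\int_\K e\ge\eta$ and $\sup_\K e\ge\eta/|\K|$.
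\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\begin{proof}
Width $\max(d_x,d_y,2)$ suffices by Corollary~\ref{cor:formula} and Lemma~\ref{lem:dense}. Since leaky-ReLU is monotone, Lemma~\ref{lem:lower} excludes every smaller width when $|\K|>0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:abs}}

\begin{proof}
By Lemma~\ref{lem:lower} and Theorem~\ref{th:main}, it remains to show that width one suffices when $d_x=d_y=1$. After passing to step functions and rescaling the input and output, we may assume that $\K\subset[0,N)$ and that the target equals $y_k\in[0,1]$ on $[k,k+1)$. Put $y_N=0$.

Let $T(t)=1-|2t-1|$ and choose $\ell$ with $2^\ell\ge2N$. Powers of $T$ and $\sigma$ will denote iterates. The map $Z(t)=T^\ell(t/2^\ell)$ is a width-one ABS network, and on $[0,2N]$ it is the distance to the nearest even integer. In particular, $Z(2k+y_k)=y_k$.

For $\delta=\alpha^n<1/3$, let $u_n$ be the increasing PL function on $[0,N]$ with $u_n(k)=2k+y_k$ that has slope $\delta$ and then slope $1/\delta$ on each $[k,k+1]$. It exists because each rise lies in $[1,3]$, and its steep pieces have length at most $3\delta$. Hence $u_n\to2k+y_k$ pointwise on $[k,k+1)$. Since $0\le Z\circ u_n\le1$, the maps $Z\circ u_n$ tend to the target in $L^p$.

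Finally, $u_n$ is a width-one leaky-ReLU network. Start from the affine function that gives its last piece, and visit the breakpoints $b$ from right to left. At each one, postcompose with $t\mapsto u_n(b)+\sigma^{\pm2n}(t-u_n(b))$. This changes nothing to the right of $b$ and multiplies the slope to the left of $b$ by $\delta^{\pm2}$, so the appropriate sign produces the next piece of $u_n$.
\end{proof}

\end{document}
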